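# How Often Can the Lead Change When Batches of Votes Are Counted in Random Order?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The votes for $C$ candidates are divided into $K$ batches, whose sizes and contents are arbitrary. We prove that, if the batches are counted in uniformly random order, the expected number of lead changes is at most $(C-1)\sqrt{\pi K/2}$. As $K\to\infty$, the number of lead changes divided by $(C-1)\sqrt K$ is dominated by the Rayleigh law, in the sense of nondecreasing convex functions of polynomial growth. Both bounds are asymptotically attained whenever $C=o(\sqrt K)$. If the batches instead report at independent times with arbitrary densities, the expected number of lead changes is at most $(C-1)/2$ times the length of the curve traced by the arcsine-transformed reporting probabilities. The results are applied to identically distributed batches, with no moment or symmetry assumption, and to counties that report at unequal speeds.

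*Keywords: Arcsine transformation, Convex order, Election data, Lead changes, Random permutations.*

## 1 Introduction

Election results are commonly released in rounds, and the identity of the current leader is followed closely. A change of lead attracts attention, although it can be produced by the order of counting alone. With two candidates and a suitable order, the lead can change in every round. It is therefore natural to ask how many changes can be expected when the order is unrelated to the results.

The answer depends on the batches. They may differ enormously in size, the margins may be skewed, and the votes of different candidates may be related in any way. In this work, we determine the worst case over all such possibilities.

### 1.1 Motivating example

Deb, Roy and Das (2021) forecast the winner of an election from a sequence of multinomial batches. They illustrate the difficulty with two constituencies in the 2020 Bihar election, each counted in 33 rounds. The lead changed once in Hilsa and five times in Parbatta. Later, to separate the effect of the votes from that of their order, they hold the batch results fixed and permute the batches at random. They do this for four constituencies in Bihar and for the counties of eleven American states.

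We ask what such a permutation experiment can do to the number of lead changes. Which batch results make its mean as large as possible, and how much does each additional candidate contribute? For 33 rounds and two alliances, Theorem 1 shows that the mean is at most 7.2, whatever the round-wise margins.

### 1.2 Related literature and our contribution

Changes of lead in coin tossing are classical (Feller, 1968, Chapter III). Erdős and Hunt (1953) proved that a random walk with $K$ continuous symmetric steps changes sign $O(\sqrt K)$ times on average. Siegmund-Schultze and von Weizsäcker (2007) showed that any fixed one-dimensional random walk crosses a given level at step $k$ with probability $O(k^{-1/2})$. These results concern two candidates and independent, identically distributed (iid) batches. Devroye, Lugosi and Neu (2013) bound the number of changes of leader among many competitors, each of whose scores is perturbed by its own independent random walk.

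A related literature counts the edges of the discrete cube that are cut by hyperplanes. O'Neil (1971) found the maximum for one hyperplane. Kane (2014) proved that an intersection of $C$ halfspaces has average sensitivity $O(\sqrt{K\log C})$, and that this order is attained. The region where one candidate leads is such an intersection. Treating candidates one at a time in this way thus leads to the order $C\sqrt{K\log C}$, while treating them in pairs leads to $C^2\sqrt K$.

We show that the correct factor is exactly $C-1$, and we find the sharp constant and the extremal limit law. To our knowledge, the sharp bound for arbitrary batches in random order is new even for two candidates. The proof combines three known ideas: Lubell's (1966) averaging over chains, Dantzig's (1957) greedy solution of the fractional knapsack problem, and the use of nearest points to bound the boundary of a convex set, as in Nazarov (2003). The new step is a single random distance whose nearest points lie on suitable chains for all pairs of candidates simultaneously.

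### 1.3 Organization

Section 2 gives the notation, the main results and the key lemma. Section 3 constructs an election that attains the bounds. Sections 4 and 5 contain the applications, and Section 6 concludes. The remaining proofs are in Section 7.

## 2 Methods

### 2.1 Preliminaries

An *election* with $C\ge2$ candidates and $K$ batches is a list of fixed vectors $x_0,x_1,\dots,x_K\in\mathbb R^C$. For $i\ge1$, the entry $x_{ic}$ is the number of votes for candidate $c$ in batch $i$. The vector $x_0$ is an optional head start, such as postal votes counted in advance. Real entries are allowed, so all additive scoring rules are covered.

For $z\in[0,1]^K$, define the tallies
$$Y_c(z)=x_{0c}+\sum_{i=1}^K z_ix_{ic}.$$
The *leader* $\Lambda(z)$ is the smallest $c$ that maximizes $Y_c(z)$. Let $Z_k\in\{0,1\}^K$ indicate the batches counted in the first $k$ rounds, and put
$$D_k=\mathbb I\{\Lambda(Z_k)\ne\Lambda(Z_{k-1})\},\qquad L=\sum_{k=2}^KD_k,\qquad N=\sum_{k=1}^KD_k .$$
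Thus $L$ is the number of lead changes after the first round, and $L\le N\le L+1$.

For $p\in[0,1]^K$, write $q_i=1-p_i$. Suppose each batch $j\neq i$ has been counted independently with probability $p_j$. We denote by $I_i(p)$ the probability that adding batch $i$ then changes the leader.

Suppose the batches report at independent times $\tau_i$, with densities $f_i$ and distribution functions $F_i$. Write $F=(F_1,\dots,F_K)$, and let $\tau_{(k)}$ be the time of round $k$. Conditioning on each $\tau_i$ in turn gives, for measurable $g\ge0$,
$$\mathbb E\sum_{k=1}^K g(\tau_{(k)})D_k=\int g(t)\sum_{i=1}^K f_i(t)\,I_i(F(t))\,dt. \tag{2.1}$$

Throughout, $R$ is a Rayleigh variable, with $\mathbb P(R>x)=e^{-x^2/2}$ for $x\geq 0$, and $m$ is the measure on $[0,1]$ given by
$$m(dt)=\frac{dt}{\sqrt{2\pi t(1-t)}}.$$
Its total mass is $\sqrt{\pi/2}=\mathbb ER$.

### 2.2 Model framework and main results

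We impose no model on the votes. The first two theorems use only the following assumption.

**Assumption 1.** *All $K!$ orders of counting are equally likely.*

**Theorem 1.** *Under Assumption 1, every election satisfies*
$$\mathbb EL\le(C-1)\sqrt{\pi K/2}.$$

The next result describes when the changes can occur and how large their number can be. It also shows that Theorem 1 is sharp.

**Theorem 2.** *Consider a sequence of elections under Assumption 1, the $K$th of which has $K$ batches and $C=C_K\ge2$ candidates.*

*(a) For every continuous $g:[0,1]\to[0,\infty)$,*
$$\limsup_{K\to\infty}\ \frac{1}{(C-1)\sqrt K}\,\mathbb E\sum_{k=1}^Kg(k/K)D_k\le\int g\,dm .$$

*(b) For every nondecreasing convex $\varphi:[0,\infty)\to\mathbb R$ of at most polynomial growth,*
$$\limsup_{K\to\infty}\ \mathbb E\,\varphi\!\left(\frac{L}{(C-1)\sqrt K}\right)\le\mathbb E\varphi(R).$$

*(c) If $C_K=o(\sqrt K)$, there are elections for which the limits in (a) and (b) exist and equal the right-hand sides, and $L/((C-1)\sqrt K)$ converges in law to $R$. They have no head start, nonnegative integer votes and batches of equal size.*

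**Remark 1.** Fix $x\ge2$ and put $y=x-1/x$. Part (b) with $\varphi(u)=(u-y)_+$ and Markov's inequality give
$$\limsup_{K\to\infty}\mathbb P\big(L\ge x(C-1)\sqrt K\big)\le x\int_y^\infty e^{-u^2/2}du\le\frac xy\,e^{-y^2/2}\le4e^{-x^2/2}.$$
By part (c), this is within a factor of four of the best possible bound.

In practice, some batches tend to report before others. The next theorem dispenses with Assumption 1.

**Theorem 3.** *If the batches report at independent times with densities $f_1,\dots,f_K$, then every election satisfies*
$$\mathbb EL\le\frac{C-1}{2}\,\ell,\qquad \ell=\int\Bigg(\sum_{i:\,0<F_i(t)<1}\frac{f_i(t)^2}{F_i(t)(1-F_i(t))}\Bigg)^{1/2}dt .$$

The quantity $\ell$ is the Euclidean length of the curve $t\mapsto\big(\sin^{-1}(2F_i(t)-1)\big)_{i\le K}$. Deb, Roy and Das apply this variance stabilizing transformation to vote shares. Here it acts on the probabilities that the batches have reported.

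### 2.3 Switch points and pivotal batches

We first put the election in general position. Subtract $\eta c$ from $x_{0c}$, for a small $\eta>0$. At every vertex of the cube, the original leader is now the unique maximizer, and this remains true under any sufficiently small further perturbation. By avoiding the zeros of finitely many nonzero polynomials, we may therefore assume the following without changing $\Lambda$ at any vertex:

- $x_{ia}\ne x_{ib}$ whenever $i\ge1$ and $a\ne b$;
- no two tallies are equal at a vertex;
- no three tallies are equal at a point of an edge.

A *switch point* is a point $z$ on an edge of $[0,1]^K$ at which two candidates $a,b$ share the largest tally. There are finitely many switch points, and every edge whose ends have different leaders contains one. We attach to $z$ the sign vector $s(z)=(\operatorname{sgn}(x_{ja}-x_{jb}))_{j\le K}$, which is defined up to an overall sign.

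Let $G\in\mathbb R^K$ have nonzero coordinates with distinct absolute values. For $s\in\{-1,1\}^K$ and $\lambda\in\mathbb R$, consider the vertex with coordinates
$$v_j(\lambda)=\mathbb I\{G_j<s_j\lambda\}.$$
As $\lambda$ increases, coordinate $j$ changes exactly once, at $\lambda=s_jG_j$, and its new value is $(1+s_j)/2$. Joining successive vertices gives a path $\Gamma(G,s)$ along the edges of the cube. Note that $\Gamma(G,-s)=\Gamma(G,s)$, and that all these paths pass through the vertex $y=(\mathbb I\{G_j<0\})_{j\le K}$.

**Lemma 1.** *For every such $G$, at most $C-1$ switch points $z$ satisfy $z\in\Gamma(G,s(z))$.*

**Proof.** Let $\nu_j$ be the rank of $|G_j|$ in increasing order. Choose $M$ larger than all the ratios $|x_{ja}-x_{jb}|/|x_{ia}-x_{ib}|$, over $i,j\ge1$ and $a\ne b$. Define
$$d(u)=\sum_jM^{\nu_j}|u_j-y_j|,\qquad P_c=\{u\in[0,1]^K:Y_c(u)=\max_{c'}Y_{c'}(u)\}.$$

Take a switch point $z\in\Gamma(G,s(z))$, and name its two candidates so that $Y_a(y)<Y_b(y)$. We claim that $z$ is the unique minimizer of $d$ on $P_a$. Since $d$ does not depend on $z$, the claim shows that $a$ determines $z$. As $a\ne\Lambda(y)$, the lemma follows.

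Put $w_j=x_{ja}-x_{jb}$, $s_j=\operatorname{sgn}w_j$ and $\Delta=Y_a-Y_b$. The function $\Delta$ increases along $\Gamma(G,s)$, and $\Delta(y)<0=\Delta(z)$. Hence $z$ lies on an edge traversed at a positive value of $\lambda$. If $i$ is the direction of that edge, then this value is $|G_i|$, and
$$y_i=\frac{1-s_i}2,\qquad z_j=\frac{1+s_j}2\ \text{ if }\nu_j<\nu_i,\qquad z_j=y_j\ \text{ if }\nu_j>\nu_i .$$

Let $\kappa=M^{\nu_i}/|w_i|$. Up to a constant, $d(u)-\kappa\Delta(u)$ is the sum over $j$ of the terms $M^{\nu_j}|u_j-y_j|-\kappa w_ju_j$. There are three cases.

- If $\nu_j<\nu_i$, then $\kappa|w_j|>M^{\nu_j}$, so the term is uniquely minimized on $[0,1]$ at $(1+s_j)/2$.
- If $\nu_j>\nu_i$, then $\kappa|w_j|<M^{\nu_j}$, so the term is uniquely minimized at $y_j$.
- If $j=i$, the term is constant.

Thus $z$ minimizes $d-\kappa\Delta$ on the cube. For $u\in P_a$ we have $\Delta(u)\ge0$, and so
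$$d(u)\ge d(z)+\kappa\Delta(u)\ge d(z).$$
Equality requires $u_j=z_j$ for all $j\ne i$ and $\Delta(u)=0$, which forces $u=z$. Since $z\in P_a$, the claim is proved. ∎

Averaging Lemma 1 over a random $G$ gives the following estimates, on which all our upper bounds rest.

**Proposition 1.** *The following hold for every election and every $p\in(0,1)^K$.*

*(a) For $\theta\in(0,\infty)^K$, put $h_j(\lambda)=\big(1+4p_jq_j\sinh^2(\theta_j\lambda/2)\big)^{-1/2}$. Then*
$$\sum_{i=1}^K\theta_ip_iq_i\,I_i(p)\int_{\mathbb R}h_i(\lambda)\prod_{j=1}^Kh_j(\lambda)\,d\lambda\le C-1 .$$

*(b) If $K\ge3$ and every $p_i$ equals $t$, then*
$$\sum_{i=1}^KI_i(p)\le(C-1)\sqrt{\frac K{2\pi t(1-t)}}\left(1+\frac1{8(K-2)t(1-t)}\right).$$

*(c) We have $\sum_{i=1}^Kp_iq_i\,I_i(p)^2\le(C-1)^2/4$.*

## 3 An extremal election

Two types of batch suffice to attain the bounds. Let $C=o(\sqrt K)$ and $H=\lceil C^{1/2}K^{3/4}\rceil$, so that
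$$H=o(K),\qquad CK/H=o(\sqrt K). \tag{3.1}$$
Give $\lceil K/2\rceil$ batches the sign $e=1$ and the others the sign $e=-1$. In a batch of sign $e$, candidate $c$ receives
$$HC+C^2+He(2c-C-1)-c^2$$
votes. These are nonnegative integers, and their sum over $c$ does not depend on $e$. There is no head start.

Let $W_k$ be the sum of the first $k$ signs counted, and put $\beta_c=(2c+1)/(2H)$. After $k$ rounds we have $Y_{c+1}-Y_c=2H(W_k-\beta_ck)$, which decreases in $c$. Therefore
$$\Lambda(Z_k)=1+\#\{1\le c\le C-1:W_k>\beta_ck\}. \tag{3.2}$$
The lead thus changes when the walk $W$ crosses one of $C-1$ lines. By (3.1), the lines are at least two units apart for all but $o(K)$ rounds, yet they stay within $o(\sqrt K)$ of zero. We show in Section 7 that this election proves Theorem 2(c).

**Remark 2.** For large $K$ and every $C\ge2$, the maximum of $\mathbb EL$ under Assumption 1 is within absolute constant factors of $\min\{K,C\sqrt K\}$. The upper bound follows from Theorem 1 and $L<K$. For the lower bound, there is $\delta>0$ such that the maximum is at least $(C-1)\sqrt K$ for all large $K$ and all $C\le\delta\sqrt K$. Otherwise, a sequence of exceptions would contradict Theorem 2(c). For larger $C$, add candidates who never lead.

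## 4 Application to identically distributed batches

In the model of Deb, Roy and Das, the batches are independent multinomial vectors with randomly perturbed cell probabilities. If these are shuffled, Theorem 1 applies conditionally on their values. If they are identically distributed, no shuffling is needed and the constant improves.

**Corollary 1.** *Let the $K$ batches be iid random vectors in $\mathbb R^C$, where $C$ and the common law may depend on $K$. Then*
$$\limsup_{K\to\infty}\frac{\mathbb EL}{(C-1)\sqrt K}\le\sqrt{\frac2\pi}.$$
*For every sequence $C=o(\sqrt K)$, there are laws for which equality holds.*

This gives the sharp constant for the question of Erdős and Hunt over all step distributions, symmetric or not, and extends it to many candidates.

## 5 Application to counties reporting at unequal speeds

The actual order of the counties was unavailable in the American application of Deb, Roy and Das. A natural alternative to uniform order lets each county report after an exponential time, with a rate that may depend on its size. Even very unequal rates have a modest effect.

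**Corollary 2.** *Suppose the reporting times are independent and exponential, with rates in $[1,\rho]$. Then every election satisfies*
$$\mathbb EL\le(C-1)\sqrt K\,\big(2.3+0.65\sqrt{\log\rho}\big).$$
*If $K$ is even and $1\le\log\rho\le K$, there are such rates and a two-candidate election for which $\mathbb EL\ge\frac1{40}\sqrt{K\log\rho}-1$.*

## 6 Conclusions

When batches are counted in random order, each candidate beyond the first accounts for at most $\sqrt{\pi K/2}$ expected lead changes. For $C=o(\sqrt K)$, no choice of unequal or skewed batches does asymptotically better than two types of batch of equal size. Remark 1 also gives an asymptotically valid test of Assumption 1 that needs only the sequence of leaders, together with $C$ and $K$.

Two constants remain undetermined. When $C$ is comparable to $\sqrt K$, we have found only the order of the maximum. In Theorem 3, the best constant in place of $1/2$ is at least $1/\sqrt{2\pi}$, by Theorem 2(c) and the fact that $\ell=\pi\sqrt K$ for identically distributed times.

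## 7 Proofs

**Proof of Proposition 1.** (a) Let the $G_j$ be independent, with logistic distribution functions
$$Q_j(\lambda)=\frac{p_je^{\theta_j\lambda}}{p_je^{\theta_j\lambda}+q_j}.$$
Since $(p_je^{\theta_j\lambda}+q_j)(p_je^{-\theta_j\lambda}+q_j)=h_j(\lambda)^{-2}$ and $Q_j'=\theta_jQ_j(1-Q_j)$, we have
$$\begin{aligned}
\sqrt{Q_j(\lambda)Q_j(-\lambda)}&=p_jh_j(\lambda),\\
\sqrt{(1-Q_j(\lambda))(1-Q_j(-\lambda))}&=q_jh_j(\lambda),\\
\sqrt{Q_j'(\lambda)Q_j'(-\lambda)}&=\theta_jp_jq_jh_j(\lambda)^2 .
\end{aligned}\tag{7.1}$$

Fix a switch point $z$ on an edge in direction $i$, and choose the overall sign of $s=s(z)$ so that $s_i=1$. The path $\Gamma(G,s)$ contains this edge exactly when $\mathbb I\{G_j<s_jG_i\}=z_j$ for all $j\ne i$. Hence $\mathbb P(z\in\Gamma(G,s))=\int_{\mathbb R}\psi$, where
$$\psi(\lambda)=Q_i'(\lambda)\prod_{j\ne i}Q_j(s_j\lambda)^{z_j}\big(1-Q_j(s_j\lambda)\big)^{1-z_j}.$$
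Averaging $\psi(\lambda)$ with $\psi(-\lambda)$ and using the inequality of arithmetic and geometric means gives $\int\psi\ge\int\sqrt{\psi(\lambda)\psi(-\lambda)}\,d\lambda$. By (7.1), the last integral does not depend on $s$, and
$$\mathbb P\big(z\in\Gamma(G,s(z))\big)\ge\theta_ip_iq_i\prod_{j\ne i}p_j^{z_j}q_j^{1-z_j}\int_{\mathbb R}h_i\prod_{j=1}^Kh_j .$$
Sum over all switch points. By Lemma 1, the left-hand sides add up to at most $C-1$. The weights $\prod_{j\ne i}p_j^{z_j}q_j^{1-z_j}$ of the switch points in direction $i$ add up to at least $I_i(p)$. This proves (a).

(b) Take all $\theta_j=1$ and write $v=t(1-t)$. The substitution $u=2\sqrt v\sinh(\lambda/2)$ turns the integral in (a) into
$$J=\int_{\mathbb R}(1+u^2)^{-(K+1)/2}\,(v+u^2/4)^{-1/2}\,du.$$
The function $(1+u^2)^{-(K+1)/2}$ has integral $\sqrt\pi\,\Gamma(K/2)/\Gamma((K+1)/2)\ge\sqrt{2\pi/K}$. Normalized to a probability density, it has second moment $1/(K-2)$. Jensen's inequality in the variable $u^2$ gives
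$$J\ge\sqrt{\frac{2\pi}K}\left(v+\frac1{4(K-2)}\right)^{-1/2}.$$
Part (b) now follows from $\sum_iI_i(p)\le(C-1)/(vJ)$ and $\sqrt{1+x}\le1+x/2$.

(c) Write $I_i=I_i(p)$ and $V=\sum_ip_iq_iI_i^2$. Suppose first that $C=2$. Let $Z$ have independent Bernoulli$(p_i)$ coordinates, and put $U=\mathbb I\{\Lambda(Z)=1\}$. In each coordinate, $U$ is either nondecreasing or nonincreasing, so $|\operatorname{Cov}(U,Z_i)|=p_iq_iI_i$. Bessel's inequality gives $V\le\operatorname{Var}U\le1/4$.

Now let $C\ge3$, and suppose that $V>(C-1)^2/4$. In particular, $V>1$. Apply (a) with $\theta_i=I_i\le1$; zero values are permitted by a limit and Fatou's lemma. Put $u=\sinh(\lambda/2)$. Since $|\sinh(\theta_j\lambda/2)|\le\theta_j|u|$, we have
$$h_i\ge(1+u^2)^{-1/2},\qquad\prod_jh_j\ge e^{-2Vu^2}.$$
Each integral in (a) is therefore at least
$$2\int_{\mathbb R}\frac{e^{-2Vu^2}}{1+u^2}\,du\ge\frac{\sqrt{2\pi/V}}{1+1/(4V)},$$
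again by Jensen's inequality. Thus
$$C-1\ge\frac{\sqrt{2\pi V}}{1+1/(4V)}>\frac45\sqrt{\frac\pi2}\,(C-1).$$
This is impossible, because $\pi/2>25/16$. ∎

**Proof of Theorem 1.** For $K\le3$, we have $L\le K-1\le\sqrt{\pi K/2}$. Let $K\ge4$. Generate the order from independent uniform times on $[0,1]$, and put $t_0=1/(2K)$.

If $B$ batches report before $t_0$, they contribute at most $(B-1)_+\le\binom B2$ to $L$. The mean of this is $\binom K2t_0^2\le1/8$. The batches reporting after $1-t_0$ contribute at most $Kt_0=1/2$ on average.

On $[t_0,1-t_0]$, we use (2.1) and Proposition 1(b). Apart from the factor $C-1$, the main term contributes
$$\sqrt K\,m([t_0,1-t_0])\le\sqrt{\frac{\pi K}2}-2\int_0^{t_0}\sqrt{\frac K{2\pi t}}\,dt=\sqrt{\frac{\pi K}2}-\frac2{\sqrt\pi}.$$
An antiderivative of $(t(1-t))^{-3/2}$ is $2(2t-1)/\sqrt{t(1-t)}$. The correction term therefore contributes
$$\frac{\sqrt{K/(2\pi)}}{8(K-2)}\cdot\frac{4(1-2t_0)}{\sqrt{t_0(1-t_0)}}=\frac{K-1}{2\sqrt\pi\,(K-2)\sqrt{1-t_0}}<0.46, \tag{7.2}$$
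since the middle expression is largest at $K=4$. The theorem follows from $C-1\ge1$ and $1/8+1/2+0.46<2/\sqrt\pi$. ∎

**Proof of Theorem 2.** (a) We prove a uniform version. Let $\mathcal G$ be a uniformly bounded, equicontinuous family of nonnegative functions on $[0,1]$. We claim that there are numbers $\eta_K\ge0$, depending only on $\mathcal G$ and tending to zero, such that
$$\mathbb E\sum_{k=1}^Kg(k/K)D_k\le(C-1)\sqrt K\left(\int g\,dm+\eta_K\right) \tag{7.3}$$
for all $g\in\mathcal G$, all $C$ and all elections with $K$ batches.

It suffices to consider $K\ge4$. Use uniform times as above. Apply Proposition 1(b) and (7.2) on $[t_0,1-t_0]$, and the bound $\sum_iI_i\le K$ elsewhere. Then (2.1) gives
$$\mathbb E\sum_kg(\tau_{(k)})D_k\le(C-1)\left(\sqrt K\int g\,dm+2\|g\|_\infty\right).$$
The order statistics are independent of the order of counting, and $\mathbb E|\tau_{(k)}-k/K|\le2/\sqrt K$. Thus $\mathbb Eg(\tau_{(k)})-g(k/K)\to0$, uniformly in $k$ and $g\in\mathcal G$. Theorem 1 gives $\mathbb EN\le3(C-1)\sqrt K$, and (7.3) follows.

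(b) Put $\varepsilon=1/((C-1)\sqrt K)$, $t_k=k/K$ and $A_k=\varepsilon\sum_{j\le k}D_j$. Since $L\le N$, it suffices to bound $\mathbb E\varphi(A_K)$.

Let $\mathcal F_j$ record the first $j$ rounds. Given $\mathcal F_j$, the remaining count is an election with $K-j$ batches and a head start, and it satisfies Assumption 1. Hence $\mathbb E(\sum_{k>j}D_k\mid\mathcal F_j)\le3/\varepsilon$. Iteration gives $\mathbb E\binom Nr\le(3/\varepsilon)^r$. Every moment of $A_K$ is therefore bounded uniformly in $K$.

Consequently, replacing $\varphi$ by a supporting line beyond a large point changes the expectations by a uniformly small amount. After this replacement and a smoothing, we may assume that $\varphi',\varphi''\ge0$ and that $\varphi',\varphi'',\varphi'''$ are bounded. Define
$$g(t,x)=\mathbb E\varphi'(x+\sqrt{1-t}\,R),\qquad\gamma(t,x)=\partial_xg(t,x)=\mathbb E\varphi''(x+\sqrt{1-t}\,R)\ge0 .$$

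We need one identity. Let $T$ have the arcsine law $\sqrt{2/\pi}\,m$ and be independent of $R$. By polar coordinates, $\sqrt{1-T}\,R$ is distributed as the absolute value of a standard normal variable. Hence, for $\sigma\ge0$ and any $\psi$ with a bounded continuous derivative,
$$\sigma\int\mathbb E\psi'(\sigma\sqrt{1-v}\,R)\,m(dv)=\sigma\int_0^\infty\psi'(\sigma u)e^{-u^2/2}du=\mathbb E\psi(\sigma R)-\psi(0).$$
Taking first $\psi=\varphi$ with $\sigma=1$, and then $\psi=\varphi'(x+\cdot)$ with $\sigma=\sqrt{1-t}$, we obtain
$$\int g(v,0)\,m(dv)=\mathbb E\varphi(R)-\varphi(0), \tag{7.4}$$
$$\sqrt{1-t}\int\gamma(t+(1-t)v,x)\,m(dv)=g(t,x)-\varphi'(x). \tag{7.5}$$

The functions $v\mapsto\gamma(t+(1-t)v,x)$, for $t\in[0,1]$ and $x\ge0$, are uniformly bounded and equicontinuous. Apply (7.3) to the election that remains after round $j$, and use (7.5). This gives
$$\varepsilon\,\mathbb E\Big(\sum_{k>j}\gamma(t_k,A_j)D_k\ \Big|\ \mathcal F_j\Big)\le g(t_j,A_j)-\varphi'(A_j)+\delta_K, \tag{7.6}$$
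where $\delta_K=\max_{n\le K}\eta_n\sqrt{n/K}\to0$. The inequality also holds for $j=K$, because $g(1,x)=\varphi'(x)$.

Telescoping in the second argument of $g$ and applying Taylor's theorem gives
$$g(t_k,A_k)\le g(t_k,0)+\varepsilon\sum_{j<k}\gamma(t_k,A_j)D_j+O\big(\varepsilon(1+A_K)\big),$$
with a constant depending only on $\varphi$. Multiply by $\varepsilon D_k$, sum over $k$ and take expectations. We bound the first resulting term by (7.3) and (7.4), the second by (7.6), and the third by the moment bounds. The outcome is
$$\varepsilon\,\mathbb E\sum_kg(t_k,A_k)D_k\le\mathbb E\varphi(R)-\varphi(0)+\varepsilon\,\mathbb E\sum_j\big(g(t_j,A_j)-\varphi'(A_j)\big)D_j+o(1).$$
The sums involving $g$ cancel. By convexity,
$$\mathbb E\varphi(A_K)-\varphi(0)\le\varepsilon\,\mathbb E\sum_j\varphi'(A_j)D_j\le\mathbb E\varphi(R)-\varphi(0)+o(1).$$

(c) Take the election of Section 3, with $K$ large enough that all $\beta_c<1$. Round $k$ changes the truth value of the $c$th inequality in (3.2) in exactly two cases:

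- the step is upward and $-1<W_{k-1}-\beta_ck\le-\beta_c$;
- the step is downward and $-\beta_c<W_{k-1}-\beta_ck\le1$.

The interval $(\beta_ck-1,\beta_ck+1]$ contains exactly one integer with the parity of $k-1$. Hence exactly one step $(W_{k-1},W_k)$ of the right parity crosses line $c$. For $k\ge2H$, these intervals are disjoint. There are then $C-1$ distinct steps that give $D_k=1$, all at height $o(\sqrt K)$ by (3.1).

Fix $r\ge1$ and $\delta>0$. Consider rounds $0=k_0<k_1<\dots<k_r<k_{r+1}=K$ whose gaps are all at least $\delta K$. The process $W$ is a simple random walk conditioned on its endpoint, which is 0 or 1. By Stirling's formula, an unconditioned walk of $n\asymp K$ steps has a prescribed displacement $o(\sqrt K)$ of the right parity with probability $(1+o(1))\sqrt{2/(\pi n)}$.

Multiply these probabilities over the $r+1$ gaps, include a factor $1/2$ for each prescribed step, and divide by the probability of the endpoint. Uniformly over the rounds considered, we get
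$$\mathbb E(D_{k_1}\cdots D_{k_r})=(1+o(1))\frac{(C-1)^r}{(2\pi K)^{r/2}}\prod_{j=0}^r\left(\frac{k_{j+1}-k_j}K\right)^{-1/2}. \tag{7.7}$$
The case $r=1$, followed by $\delta\downarrow0$, gives equality in (a).

Next, sum (7.7) over these rounds and use $L^r\ge r!\binom Lr$. Let $K\to\infty$ and then $\delta\downarrow0$. Dirichlet's integral and the duplication formula give
$$\liminf_{K\to\infty}\mathbb E(\varepsilon L)^r\ge\frac{r!}{(2\pi)^{r/2}}\cdot\frac{\pi^{(r+1)/2}}{\Gamma((r+1)/2)}=2^{r/2}\,\Gamma(1+r/2)=\mathbb ER^r .$$
Together with (b), this shows that all moments converge to those of $R$. They determine the Rayleigh law, so $\varepsilon L$ converges in law to $R$. Uniform integrability then gives equality in (b). ∎

**Proof of Theorem 3.** Each $I_i(p)$ is a polynomial in $p$, so Proposition 1(c) extends to $[0,1]^K$. Also, $f_i=0$ almost everywhere on the set where $F_i\in\{0,1\}$. The Cauchy–Schwarz inequality therefore gives, for almost every $t$,
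$$\sum_if_i(t)I_i(F(t))\le\frac{C-1}2\Bigg(\sum_{i:\,0<F_i(t)<1}\frac{f_i(t)^2}{F_i(t)(1-F_i(t))}\Bigg)^{1/2}.$$
Integrate, and use (2.1) with $g=1$. ∎

**Proof of Corollary 1.** Fix an integer $n$ and extend the sequence to $nK$ iid batches. A uniform shuffle does not change their joint law. Condition on their values and apply (7.3) to the shuffled sequence, with continuous functions decreasing to the indicator of $[0,1/n]$. For the first $K$ rounds, this gives
$$\limsup_{K\to\infty}\frac{\mathbb EL}{(C-1)\sqrt K}\le\sqrt n\;m([0,1/n])=\sqrt{\frac{2n}\pi}\,\sin^{-1}\frac1{\sqrt n}.$$
Let $n\to\infty$.

For equality, use the two types of batch from Section 3 with independent fair signs. For $k\ge\delta K$, each of the $C-1$ crossing steps has probability $(1+o(1))(2\pi k)^{-1/2}$. Sum over $k$ and let $\delta\downarrow0$. ∎

**Proof of Corollary 2.** Let the rates be $r_i$, and put $\psi(x)=x^2/(e^x-1)\le xe^{-x/2}$. Then
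$$\ell=\int_0^\infty\Big(\sum_i\psi(r_it)\Big)^{1/2}\frac{dt}t.$$
We split the integral into three parts.

- On $(0,2/\rho]$, we have $\psi(r_it)\le\rho t$. The contribution is at most $2\sqrt{2K}$.
- On $[2,\infty)$, we have $\psi(r_it)\le te^{-t/2}$. The contribution is at most $2\sqrt{2K/e}$.
- On $[2/\rho,2]$, use the Cauchy–Schwarz inequality and $\int_0^\infty\psi(x)\,dx/x=\pi^2/6$. The contribution is at most $\pi\sqrt{K\log\rho/6}$.

Theorem 3 now gives the upper bound.

For the lower bound, write $K=2n$ and form $n$ pairs of batches. Each pair consists of a single vote for candidate 1 and a single vote for candidate 2. Both batches in pair $j$ have rate $r_j=\rho^{j/n}$.

The function $y\mapsto e^{-e^y}(1-e^{-e^y})$ is unimodal, with maximum $1/4$ and integral $\log2$. Comparing a sum with this integral, the net margin from any collection of pairs at time $t$ has variance at most
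$$2\sum_{j=1}^ne^{-r_jt}(1-e^{-r_jt})\le\frac12+\frac{K\log2}{\log\rho}\le\sigma^2,\qquad\text{where }\sigma^2=\frac{2K}{\log\rho}\ge2 .$$
This margin is the difference of two iid integer variables, so zero is a most likely value, by the Cauchy–Schwarz inequality. The interval $(-2\sigma,2\sigma)$ contains at most $5\sigma$ integers. Chebyshev's inequality therefore shows that the margin is zero with probability at least $3/(20\sigma)$.

In each pair, the vote for candidate 2 arrives first with probability $1/2$. If the other pairs have net margin zero at that moment, the leader changes. Hence
$$\mathbb EN\ge\frac n2\cdot\frac3{20\sigma}\ge\frac1{40}\sqrt{K\log\rho},$$
and $L\ge N-1$ completes the proof. ∎
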